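# PAC Learning of Read-Once Formulas in Parallel: The Exponent Is 0.234…

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty (1997) asked for a parallel algorithm that PAC learns read-once formulas with membership queries. We show that, with polynomially many processors, the parallel complexity of this problem has exponent $\gamma=1/(1+\alpha)=0.234\ldots$, where $\alpha=1/\log_2(\sqrt5-1)$. We give a proper, distribution-free learner that runs in parallel time $\tilde O(n^\gamma)$. If there are pseudorandom functions in $\mathrm{NC}^1$, then no polynomial time learner uses $O(n^c)$ rounds of queries for any $c<\gamma$, whatever its hypotheses. Read-once formulas of constant depth are learnable in polylogarithmic parallel time.

**Keywords:** parallel learning, PAC learning, membership queries, read-once formulas, amplification

## 1. Summary of results

Angluin et al. (1993) learned read-once formulas in polynomial time from membership and equivalence queries, and asked how much parallelism could help. Bshouty (1997) proved that for exact learning it hardly helps: polynomially many processors need $\Omega(n/\log n)$ rounds of queries. He left open whether the class can be learned in parallel in the PAC model with membership queries.

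An adversary argument cannot settle this question, because a polynomial sample already determines a good hypothesis. Any obstacle must be computational, and it must vanish once the learner has enough rounds. We know of no earlier upper bound of $n^{1-\Omega(1)}$ rounds, and of no lower bound that excludes even one round.

Put
$$\alpha=\frac1{\log_2(\sqrt5-1)}=3.27\ldots,\qquad \gamma=\frac1{1+\alpha}=0.234\ldots$$
The number $\alpha$ governs how sharp the threshold of a read-once formula can be (Valiant, 1984b; Boppana, 1989). It is also the shrinkage exponent of the class (Håstad et al., 1995).

Our main result is that $\gamma$ is the exponent of parallel PAC learning. Under every distribution, read-once formulas are learnable with $O(n^\gamma\log(n/\epsilon\delta))$ rounds of membership queries, polynomially many processors and polylogarithmic time per round. The hypothesis is a read-once formula. Conversely, a polynomial time learner with $O(n^c)$ rounds, $c<\gamma$, would yield a polynomial time query learner for *all* boolean formulas. This holds even if it only handles monotone targets and outputs arbitrary circuits. Under standard cryptographic assumptions, polylogarithmic time is therefore impossible and our exponent is optimal.

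We obtain two further results without assumptions. Read-once formulas of any constant depth are PAC learnable in polylogarithmic parallel time, although exact learning needs $\Omega(n/\log n)$ rounds already at depth two. Also, finding one minterm of a monotone read-once formula with polynomially many queries takes $\tilde\Theta(n^\gamma)$ rounds, even with unlimited computation.

The same tradeoff underlies both bounds. A read-once formula needs about $R^\alpha$ leaves to detect a change of $1/R$ in the density of its input. A formula with $R^{1+\alpha}$ leaves can therefore contain $R$ such detectors, each of which masks the next until it has been learned. Our algorithm shows that no other arrangement delays the learner much longer.

Without queries, read-once formulas are cryptographically hard to learn (Kearns et al., 1987; Kearns & Valiant, 1994). Our reduction starts from the substitution of copies of variables used in that work. Fischlin (2001) proved cryptographic lower bounds on query rounds for specially constructed classes. Vitter & Lin (1992) studied parallel PAC learning, and Bshouty & Cleve (1998) interpolated arithmetic read-once formulas over large fields in parallel. Goldman et al. (1993) used amplification to identify special read-once formulas under particular distributions.

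Staggered thresholds on hidden sets of variables come from the lower bound of Karp et al. (1988) for finding a matroid basis. Querying along random chains also comes from that paper. Khanna et al. (2025) develop it by setting aside elements that occur in the first dependencies of such chains.

Sections 2 and 3 give definitions and the facts about amplification that we need. The algorithm is in Section 4 and the reduction is in Section 5. Section 6 derives the three results, and Section 7 lists open problems.

## 2. Preliminary definitions

A *read-once formula* is a constant or a formula over $\wedge,\vee,\neg$ in which no variable is repeated. In its *normal form*, negations are at the leaves, gates have at least two children, and the labels $\wedge$ and $\vee$ alternate along each path. Its *depth* is the depth of this tree. Fixing variables leaves a read-once formula of no greater depth. A *minterm* of a monotone function is a minimal assignment on which it is 1.

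For a set $Z$ of variables, $a_Z$ is the assignment $a$ with the variables of $Z$ set to 0, and $f_Z(a)=f(a_Z)$. Variable $i$ is *sensitive* at $a$ if $f(a)\ne f(a\oplus e_i)$. We then call $a$ a *justifying assignment* for $i$, a standard tool in learning read-once formulas (see Bshouty et al., 1994).

The *neutral value* of $\wedge$ is 1 and that of $\vee$ is 0. A leaf $i$ is sensitive exactly when, at each gate on its path to the root, all children off the path have the neutral value of that gate. Consequently:

$(\star)$ *If $f$ is a read-once formula of depth at most $d$, then so is the predicate "$i$ is sensitive". This predicate does not depend on $x_i$.*

A *PAC learner* (Valiant, 1984a) receives examples $(a,f(a))$, with $a$ drawn from an unknown distribution $D$. With probability at least $1-\delta$ it must output a circuit $h$ with $\Pr_D[h\ne f]\le\epsilon$. A *membership query* returns $f(a)$ for a chosen $a$. A *round* is a batch of queries, all chosen before any of them is answered. Our parallel algorithms run on a randomized PRAM. Our lower bound for learning allows any polynomial time computation between rounds.

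We assume $n\ge2$ and $\epsilon,\delta\le1/2$. We write $\log$ for $\log_2$, and $\tilde O,\tilde\Theta$ hide polylogarithmic factors.

## 3. Amplification by read-once formulas

Let $A_\varphi(t)$ be the probability that $\varphi=1$ when its inputs are independently 1 with probability $t$. Let $H(t)=-t\ln t-(1-t)\ln(1-t)$. We use two published results.

**Fact A** (Boppana, 1989). *Let $1/\alpha+1/\beta=1$. For all $x,y\in[0,1]$,*
$$(yH(x))^\beta+(xH(y))^\beta\le H(xy)^\beta .$$

**Fact B** (Valiant, 1984b). *Let $\psi=(\sqrt5-1)/2$, $0<\omega<1/4$ and $\lambda\ge1$. Some iterate $\varphi$ of $(x_1\wedge x_2)\vee(x_3\wedge x_4)$, on disjoint variables, has $O(\omega^{-\alpha}\lambda^2)$ leaves and satisfies $A_\varphi(\psi-\omega)\le2^{-\lambda}$ and $A_\varphi(\psi+\omega)\ge1-2^{-\lambda}$.*

See Dubiner & Zwick (1997) for both. Boppana (2023) recounts the history of Fact A, whose proof is computer assisted.

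The algorithm needs rare events to stay rare when $t$ changes slightly. Put $\operatorname{logit}t=\ln(t/(1-t))$. Call $\varphi$ *$(\Delta,\eta)$-stable* if
$$A_\varphi(u)^2\le e\,(A_\varphi(t)+\eta)\qquad\text{whenever }|\operatorname{logit}u-\operatorname{logit}t|\le\Delta .$$

**Lemma 1.** *Let $\varphi$ be a read-once formula with at most $K$ leaves, where $K\ge1$, and let $0<\eta\le1/3$.*

*(a) $\varphi$ is $(K^{-1/\alpha},\eta)$-stable.*

*(b) If $\varphi$ has depth at most $d$, then it is $(\Lambda^{-d},\eta)$-stable, where $\Lambda=2\ln(K/\eta)$.*

**Proof:** We may assume that $\varphi$ is not constant.

(a) We recall Boppana's induction, which shows that a formula with $k$ leaves satisfies
$$|dA/dt|\le k^{1/\alpha}H(A)/H(t).$$
This holds for a variable and is preserved by negation. For a conjunction of formulas with $k_1$ and $k_2$ leaves we have $A=A_1A_2$. Hölder's inequality and Fact A give
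$$H(t)\,|dA/dt|\le k_1^{1/\alpha}A_2H(A_1)+k_2^{1/\alpha}A_1H(A_2)\le(k_1+k_2)^{1/\alpha}H(A).$$

From now on a prime denotes the derivative with respect to $\operatorname{logit}t$, so $A'=t(1-t)\,dA/dt$. Since $H(t)\ge2t(1-t)$ and $H(A)\le A\ln(e/A)$,
$$|A'|\le\tfrac12K^{1/\alpha}A\ln(e/A).$$
Thus $\ln\ln(e/A)$ changes by at most $1/2<\ln2$ over a logit interval of length $K^{-1/\alpha}$. Hence $\ln(e/A(u))\ge\frac12\ln(e/A(t))$, that is, $A(u)^2\le eA(t)$.

(b) Let $\xi=\eta/K<1/e$. For $0<A\le1$,
$$A\ln(1/A)\le\Lambda\,(A(1-A)+\xi).\tag{1}$$
Indeed, for $A\le\xi$ the left side is at most $\xi\ln(1/\xi)$. For $A\ge\xi$, convexity gives $\ln(1/A)\le(1-A)\ln(1/\xi)/(1-\xi)\le\Lambda(1-A)$.

We claim that a formula of depth $h$ with $g$ gates satisfies
$$|A'|\le\Lambda^h(A(1-A)+g\xi).$$
This holds for a literal and is invariant under negation. For a conjunction, $A=\prod_cA_c$ over the children $c$, and induction gives
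$$|A'|\le\sum_c|A_c'|\frac A{A_c}\le\Lambda^{h-1}\Big(A\sum_c(1-A_c)+(g-1)\xi\Big).$$
As $\sum_c(1-A_c)\le\ln(1/A)$, the claim follows from (1).

Since $g\le K$, we get $|A'|\le\Lambda^d(A+\eta)$. Over a logit interval of length $\Lambda^{-d}$ this gives $A(u)^2\le A(u)\le e(A(t)+\eta)$. □

The lower bound needs sharp thresholds at prescribed places.

**Lemma 2.** *For rational $\theta\in[1/8,7/8]$, $0<\omega\le1/16$ and $\lambda\ge1$, one can efficiently construct a monotone read-once formula with $O(\omega^{-\alpha}\lambda^2\log(1/\omega))$ leaves such that*
$$A(t)\le2^{-\lambda}\ \text{ for }t\le\theta-\omega,\qquad A(t)\ge1-2^{-\lambda}\ \text{ for }t\ge\theta+\omega .$$

We call this formula a *gadget with threshold $\theta$*.

**Proof:** For every $z\in[0,1]$ and $h\ge1$ there is a monotone read-once $\chi$ with $h$ leaves and $|A_\chi(\theta)-z|\le(7/8)^{h-1}$. For $h=1$ take a variable. For $h>1$ and $z\le\theta$ take $x\wedge\chi_1$, where $\chi_1$ approximates $z/\theta$. For $z>\theta$ take $x\vee\chi_1$, where $\chi_1$ approximates $(z-\theta)/(1-\theta)$.

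Choose $\chi$ with $O(\log(1/\omega))$ leaves and $|A_\chi(\theta)-\psi|\le\omega/4$. Every monotone function satisfies $t(1-t)\,dA/dt\ge A(1-A)$ (Moore & Shannon, 1956). So $A_\chi$ has slope at least $1/2$ wherever its value lies in $[0.2,0.8]$. It follows that $A_\chi(\theta-\omega)\le\psi-\omega/4$ and $A_\chi(\theta+\omega)\ge\psi+\omega/4$. Substitute disjoint copies of $\chi$ into the formula of Fact B with parameter $\omega/4$. □

## 4. Upper bound for parallel learning from examples and membership queries

In this section we find a restriction of the target that preserves the labels of a given sample, and we learn that restriction exactly.

**Theorem 1.** *There is a randomized parallel algorithm that receives a membership oracle for a read-once formula $f$ over $n$ variables, a nonempty set $S$ of assignments, and $\delta$. With probability at least $1-\delta$ it outputs a set $Z$ such that $f_Z$ agrees with $f$ on $S$, together with a read-once formula for $f_Z$.*

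*Let $L=\log(n|S|/\delta)$. The algorithm uses $O(n^\gamma L)$ rounds, $\mathrm{poly}(n,|S|,1/\delta)$ processors and $\mathrm{poly}(L)$ time per round. For formulas of depth at most a fixed $d$, $O(L^{d+2})$ rounds suffice.*

### 4.1. Discarding or justifying each variable

**Lemma 3.** *Let $P$ be a nonempty set of assignments, let $W$ be a set of $w\ge1$ variables, and put $N=4w|P|/\delta$. With probability at least $1-\delta$, in $O(w^\gamma\log N)$ rounds of $\mathrm{poly}(N)$ queries, one can find*

1. *a set $Z\subseteq W$ with $f(a_Z)=f(a)$ for all $a\in P$, and*
2. *a justifying assignment, with respect to $f$, for every variable of $W\setminus Z$.*

*For fixed depth $d$, $O(\log^{d+1}N)$ rounds suffice.*

**Proof:** We set variables to 0 at random times, and stop doing so for any variable that is seen to affect $f$. Each round either stops many variables or allows time to advance.

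Let $\eta=1/(6N^2)$. In the general case take $K=w^{1-\gamma}$ and $\Delta=K^{-1/\alpha}=w^{-\gamma}$. For depth $d$ take $K=w$ and $\Delta=(2\ln(w/\eta))^{-d}$. Define $t_0<\dots<t_T$ by
$$\operatorname{logit}t_j=-\ln N+j\Delta,\qquad T=\lceil2\Delta^{-1}\ln N\rceil .$$
Then $t_0\le1/N$ and $t_T\ge1-1/N$. The *windows* $J_j=(t_j,t_{j+1}]$ have least length $\mu=\Omega(\Delta/N)$. Put
$$M=\left\lceil\frac{\ln(N(T+w))}{\eta\mu}\right\rceil .$$

Each $i\in W$ has a *stopping time* $\sigma_i$, and is *live* while $\sigma_i=1$. A *clock vector* is a uniformly random $\tau\in[0,1]^W$. Let $a(\tau,t)$ be $a$ with every $i\in W$ such that $\tau_i\le\min(t,\sigma_i)$ set to 0.

**Sieve**$(P,W)$.

1. Set $j\leftarrow0$ and $\sigma_i\leftarrow1$ for all $i\in W$.
2. Draw $M$ new clock vectors. For each of them and each $a\in P$, query the at most $w+1$ distinct assignments $a(\tau,t)$ with $t_j\le t\le t_{j+1}$.
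3. Let $I$ be the set of variables $i$ such that, on one of these chains, $\tau_i\in J_j$ and the value of $f$ changes at time $\tau_i$. For each $i\in I$, record the justifying assignment so found and set $\sigma_i\leftarrow t_j$.
4. If $|I|\le K$, set $j\leftarrow j+1$. If $j<T$, go to step 2.
5. Draw one more clock vector $\tau$ and return $Z=\{i:\tau_i\le\sigma_i\}$.

Only live variables can enter $I$. Hence there are at most $T+w/K$ rounds, which gives the stated bounds. Variables that stay live belong to $Z$, so property 2 holds. It remains to prove property 1.

Consider a round with window $J_j$, an assignment $a\in P$, and a live variable $i$ with $a_i=1$. Let $\pi(t)$ be the probability that $i$ is sensitive at $a(\tau,t)$, under the stopping times at the start of the round. This event is independent of $\tau_i$. Therefore one chain from $a$ puts $i$ in $I$ with probability $\int_{J_j}\pi(t)\,dt$. If this exceeds $\eta|J_j|$, then all $M$ chains miss $i$ with probability at most $1/(N(T+w))$.

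There are at most $T+w$ rounds and $w|P|$ pairs $(a,i)$. So, except with probability $\delta/4$, in every round and for all such pairs,
$$i\notin I\quad\Longrightarrow\quad\int_{J_j}\pi(t)\,dt\le\eta|J_j| .\tag{2}$$

Fix an execution of steps 1–4 that satisfies (2). With the final stopping times and the clock vector of step 5, the chain $a(\tau,t)$, $0\le t\le1$, leads from $a$ to $a_Z$. We bound the probability that a given variable $i$ with $a_i=1$ changes the value of $f$ on this final chain.

Take a window $J_j$, and consider the round in which the algorithm advanced from $j$ to $j+1$. Its set $I$ has at most $K$ elements. Variable $i$ can move during $J_j$ only if it is still live after this round, so suppose that it is. For $t\in J_j$, let $\pi^*(t)$ be the probability that $i$ is sensitive on the final chain at time $t$.

The product distributions that define $\pi(t)$ and $\pi^*(t)$ differ only on $I$, because variables stopped in later rounds have stopping time at least $t_{j+1}$. A variable of $I$ has been set to 0 with probability $t$ in the first distribution, and with probability $t_j$ in the second.

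Fix the clocks outside $I$. By $(\star)$, the sensitivity of $i$ is then a read-once formula $\varphi$ in the at most $K$ bits that say which variables of $I$ have been set to 0. Its depth is at most that of $f$. By Lemma 1 it is $(\Delta,\eta)$-stable. Averaging over the clocks outside $I$ gives
$$\pi^*(t)^2=\big(\mathbb E\,A_\varphi(t_j)\big)^2\le\mathbb E\big[A_\varphi(t_j)^2\big]\le e\big(\mathbb E\,A_\varphi(t)+\eta\big)=e(\pi(t)+\eta).$$
By (2), $\int_{J_j}\pi^*(t)^2dt\le2e\eta|J_j|$.

Set $\pi^*=0$ on windows in which $i$ cannot move. Summing over the windows and applying Cauchy–Schwarz, the probability that $i$ changes the value of $f$ during $(t_0,t_T]$ is
$$\int_{t_0}^{t_T}\pi^*(t)\,dt\le\sqrt{2e\eta}\le1/N .$$
The sum over all $a$ and $i$ is at most $\delta/4$. Finally, some coordinate of $\tau$ lies outside $(t_0,t_T]$ with probability at most $2w/N\le\delta/2$. If none of these events occurs, $f$ is constant on every final chain. The total failure probability is at most $\delta$. □

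The procedure only compares clocks with one another and with the points $t_j$. With $O(\log N)$ bits of precision, all these comparisons are decided correctly except with probability $\delta$. Halving $\delta$ absorbs this error. Each round then consists of sorting and comparing answers, which takes polylogarithmic parallel time.

### 4.2. Justifying all remaining variables

The assignments found by **Sieve** justify variables for $f$, but they need not do so for $f_Z$. We overcome this by using only one of its two outputs at a time.

**Lemma 4.** *Within the bounds of Theorem 1, and with probability at least $1-\delta$, one can find a set $Z$ such that $g=f_Z$ agrees with $f$ on $S$, and a justifying assignment with respect to $g$ for every variable outside $Z$.*

**Proof:** We maintain a partition of the variables into $Z$, $U$ and $W$. The function $g=f_Z$ agrees with $f$ on $S$, and each $i\in U$ has a justifying assignment $a^{(i)}$ with respect to $g$. Initially $W$ contains all variables.

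While $W\neq\emptyset$, apply Lemma 3 to $g$ and $W$, with failure probability $\delta/n$ and
$$P=S\cup\{a^{(i)},\,a^{(i)}\oplus e_i: i\in U\}.$$
Let $Y\subseteq W$ be the set returned.

*Case I: $|Y|\ge|W|/2$.* Move $Y$ from $W$ to $Z$, and discard the new justifying assignments. The values of $g$ on $P$ are unchanged. Thus the labels of $S$ and the old justifying assignments remain valid.

*Case II: $|Y|<|W|/2$.* Leave $g$ unchanged. Move $W\setminus Y$ to $U$, with the new justifying assignments.

In both cases $|W|$ is at least halved, so there are at most $\lfloor\log n\rfloor+1\le n$ iterations. The number of rounds is $\sum_rO((n/2^r)^\gamma L)=O(n^\gamma L)$, or $O(L^{d+2})$ for depth $d$. □

### 4.3. Learning from justifying assignments

**Lemma 5.** *Given a justifying assignment $a^{(i)}$ for every variable $i$ of a read-once formula $g$, one can learn $g$ exactly in $O(\log n)$ rounds, with polynomially many processors and polylogarithmic time.*

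**Proof:** The case of at most one variable is trivial. One round at the points $a^{(i)}$ reveals which leaves are negated, so we may assume that $g$ is monotone and in normal form.

For $i\ne j$, let $\mathrm{type}(i,j)\in\{\wedge,\vee\}$ be the label of the lowest common ancestor of $i$ and $j$. If fixing all other variables leaves a function that depends on both $x_i$ and $x_j$, that function reveals $\mathrm{type}(i,j)$. We record a type only when it is revealed in this way, so all known types are correct.

In each round, for each ordered pair $(i,j)$, we query the four settings of $(x_i,x_j)$ at the following base points. One is $a^{(j)}$. There is one more for each $k$ such that $\circ=\mathrm{type}(i,k)$ is known. It is obtained from $a^{(j)}$ by this rule:

> If $\mathrm{type}(i,\ell)$ is known, and at least one of $\mathrm{type}(i,\ell)$ and $\mathrm{type}(k,\ell)$ is known to be $\circ$, give $x_\ell$ the neutral value of $\mathrm{type}(i,\ell)$.

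Let $v$ be the lowest common ancestor of $i$ and $j$, and let $B$ be its child containing $i$. We claim that if the types of all pairs inside $B$ are known, then this round reveals $\mathrm{type}(i,j)$.

At $a^{(j)}$, every child hanging off the path from $j$ to the root has its parent's neutral value. It suffices to make $B$ compute $x_i$ while preserving the values of the other such children. If $B$ is a leaf, $a^{(j)}$ already does this. Otherwise take $k$ in a child of $B$ that does not contain $i$. Then $\circ$ is the label of $B$, which differs from the label of $v$.

* Every leaf $\ell\ne i$ of $B$ is separated at $B$ from $i$ or from $k$. So it receives the neutral value of $\mathrm{type}(i,\ell)$. A monotone subformula whose inputs all equal $b$ has value $b$. Hence $B$ computes $x_i$.
* Suppose the rule applies to a leaf $\ell$ outside $B$. Then $\mathrm{type}(i,\ell)=\mathrm{type}(k,\ell)=\circ$. So $\ell$ lies in an off-path child of a $\circ$-gate strictly above $v$. That child has the neutral value of $\circ$, and $x_\ell$ is given the same value. By monotonicity, such changes preserve the value of the child.

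This proves the claim.

Define the *weight* of a pair as the number of leaves in the smaller of the two children of its lowest common ancestor that contain its members. Pairs inside a subformula with $b$ leaves have weight at most $b/2$. By the claim and induction, all pairs of weight less than $2^r$ are known after $r$ rounds. Thus $\lceil\log n\rceil$ rounds reveal all types.

It remains to build the tree. For $i,j,B$ as above, form the graph with vertex set $\{\ell\neq j:\mathrm{type}(j,\ell)=\mathrm{type}(i,j)\}$ whose edges are the pairs of the opposite type. The leaves of $B$ form a connected set in this graph. A leaf $\ell$ outside $B$ that has the opposite type with a leaf of $B$ meets $B$ strictly above $v$. It then has the opposite type with $j$ as well, and is not a vertex. So the leaves of $B$ are exactly the component of $i$.

Computing these components for all $(i,j)$ in parallel gives the leaf set of every node other than the root, and the label of its parent. Ordering the sets by inclusion gives the formula. □

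**Proof of Theorem 1:** Apply Lemma 4, and then apply Lemma 5 to $f_Z$. □

## 5. Lower bound for parallel learning from examples and membership queries

In this section we hide an arbitrary formula inside a monotone read-once formula. The main theorem is the following.

**Theorem 2.** *Let $c<\gamma$. Suppose that monotone read-once formulas are PAC learnable, for $\epsilon=\delta=1/4$, in polynomial time with $O(n^c)$ rounds of membership queries. Then arbitrary formulas with $s$ leaves over $k$ variables are PAC learnable with membership queries in time $\mathrm{poly}(k,s)$, for $\epsilon=1/4$ and $\delta=1/3$.*

Replacing each occurrence of a variable by its own copy makes any formula read-once. A learner with membership queries defeats this substitution by giving the copies different values. We prevent it from making use of such queries for $R$ rounds.

Fix an integer $R\ge2$ and $\lambda\ge1$. Put $\omega=1/(16R)$ and $\theta_j=1/8+2\omega j$ for $1\le j\le R$. A *block* consists of $3R$ gadgets from Lemma 2, with disjoint leaves:

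* for each $j\le R$, gadgets $\mathrm{Lo}_j$ and $\mathrm{Hi}_j$ of *level* $j$, with thresholds $\theta_j$ and $1-\theta_j$;
* $R$ *readers*, of level $R+1$, with threshold $1/2$.

Distinct thresholds differ by at least $2\omega$. The total number of leaves is
$$m=O(R^{1+\alpha}\lambda^2\log R).\tag{3}$$
The block has $m$ variables. They are assigned to the leaves by a uniformly random bijection, called the *placement*. Define
$$\mathrm{Lo}^{r}=\bigvee_{j\le r}\mathrm{Lo}_j,\qquad\mathrm{Hi}^{r}=\bigwedge_{j\le r}\mathrm{Hi}_j,\qquad\mathrm{Lo}=\mathrm{Lo}^{R},\qquad\mathrm{Hi}=\mathrm{Hi}^{R}.$$
An assignment $z$ to the block is *$r$-ordered* if
$$\mathrm{Lo}(z)=\mathrm{Lo}^r(z),\qquad\mathrm{Hi}(z)=\mathrm{Hi}^r(z),\qquad\mathrm{Hi}(z)\le\rho(z)\le\mathrm{Lo}(z)\ \text{ for every reader }\rho .$$

**Lemma 6.** *Fix $1\le r\le R$, the placement of the levels below $r$, and an assignment $z$. Over the rest of the placement, $z$ fails to be $r$-ordered with probability at most $3R(m+1)2^{-\lambda}$.*

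**Proof:** Suppose that $m'$ variables remain unplaced, and that a fraction $t$ of them are 1 in $z$. The remaining leaves receive a uniformly random string of weight $tm'$. This is a string of independent bits of bias $t$, conditioned on having its most likely weight. The conditioning event has probability at least $1/(m+1)$.

Say that a remaining gadget with threshold $\theta$ *errs* if it outputs 1 although $t\le\theta-\omega$, or outputs 0 although $t\ge\theta+\omega$. By Lemma 2, each errs with probability at most $(m+1)2^{-\lambda}$.

Suppose that none errs. If a remaining gadget with threshold $\theta$ outputs 1, then $t>\theta-\omega$. All remaining gadgets with smaller thresholds therefore output 1. So, for $r\le j\le R$ and every reader $\rho$,
$$\mathrm{Hi}_r(z)\le\mathrm{Hi}_j(z)\le\rho(z)\le\mathrm{Lo}_j(z)\le\mathrm{Lo}_r(z).$$
These inequalities imply that $z$ is $r$-ordered. □

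**Proof of Theorem 2:** Let $\mathcal A$ be the assumed learner. We stop it if it exceeds its time or round bound. Let $F(u_1,\dots,u_k)$ be the unknown formula, with negations at the leaves. By increasing the size bound $s$, we may assume that $s\ge k$ and that $s$ is sufficiently large.

Choose a positive integer constant $q$ with $c(1+\alpha+1/q)<1$. Put $R=s^q$ and $\lambda=\lceil\log^2R\rceil$. Take $2k$ disjoint blocks with independent placements, indexed by pairs $(i,b)$ with $1\le i\le k$ and $b\in\{0,1\}$. By (3), the number of variables is
$$n=2km=O(R^{1+\alpha+1/q}\log^5R).$$
Hence $\mathcal A$ uses at most $R$ rounds.

Write $\mathrm{Lo}_{i,b}$ and $\mathrm{Hi}_{i,b}$ for the formulas $\mathrm{Lo}$ and $\mathrm{Hi}$ of block $(i,b)$. Obtain $\hat F$ from $F$ by replacing each occurrence of $u_i$ by a separate reader of block $(i,1)$, and each occurrence of $\bar u_i$ by a separate reader of block $(i,0)$. The target for $\mathcal A$ is the monotone read-once formula
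$$f=\bigvee_i\big(\mathrm{Lo}_{i,0}\wedge\mathrm{Lo}_{i,1}\big)\ \vee\ \Big(\hat F\wedge\bigwedge_i\big(\mathrm{Hi}_{i,0}\vee\mathrm{Hi}_{i,1}\big)\Big).$$

Let $E(u)$ be the assignment that fills each block $(i,u_i)$ with ones and each block $(i,1-u_i)$ with zeros. Then $f(E(u))=F(u)$ for every placement.

Our learner for $F$ draws the placements and runs $\mathcal A$. It turns each example $(u,F(u))$ into $(E(u),F(u))$. It answers a query $z$ of round $r$ by the first case that applies.

*Case I.* For some $i$, $\mathrm{Lo}^r_{i,0}(z)=\mathrm{Lo}^r_{i,1}(z)=1$. Answer 1.

*Case II.* For some $i$, $\mathrm{Hi}^r_{i,0}(z)=\mathrm{Hi}^r_{i,1}(z)=0$. Answer 0.

*Case III.* Otherwise put $u_i=\mathrm{Hi}^r_{i,1}(z)$ for all $i$. Ask for $F(u)$ and return that value.

When $\mathcal A$ outputs $h$, our learner outputs $h\circ E$. All of this takes time $\mathrm{poly}(s)$.

We first show that the answer equals $f(z)$ whenever $z$ is $r$-ordered in every block. This is immediate in Cases I and II. In Case III we have $f(z)=\hat F(z)$, and for each $i$ there is a $b$ with $\mathrm{Hi}_{i,b}(z)=1$. Then all readers of block $(i,b)$ output 1, and $\mathrm{Lo}_{i,b}(z)=1$. As Case I does not apply, $\mathrm{Lo}_{i,1-b}(z)=0$. So $\mathrm{Hi}_{i,1-b}$ and all readers of block $(i,1-b)$ output 0. Thus $b=u_i$ for each $i$, and $\hat F(z)=F(u)$.

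The examples do not depend on the placements, and the simulated answers of round $r$ use only the levels up to $r$. Hence the queries of round $r$ are determined by $F$, the examples, the coins of $\mathcal A$, and the placements of the levels below $r$. Conditioned on these, the rest of each placement is uniform, so Lemma 6 applies.

There are $\mathrm{poly}(R)$ queries and blocks. With probability $1-\mathrm{poly}(R)2^{-\lambda}=1-o(1)$, all simulated answers are therefore correct. On this event the simulation coincides with the true run of $\mathcal A$ on $f$, with the same coins and examples.

Let $D$ be the distribution of the examples for $F$. With probability at least $3/4$, the true run outputs an $h$ with error at most $1/4$ under $E(D)$. This is also the error of $h\circ E$ with respect to $F$ under $D$. Our learner thus succeeds with probability at least $3/4-o(1)\ge2/3$. □

## 6. Parallel complexity of read-once formulas

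### 6.1. Arbitrary depth

**Result 1.** *Read-once formulas over $n$ variables are properly PAC learnable with*
$$O\big(n^\gamma\log(n/\epsilon\delta)\big)$$
*rounds of membership queries, in parallel time $n^\gamma\,\mathrm{polylog}(n/\epsilon\delta)$ on $\mathrm{poly}(n,1/\epsilon,1/\delta)$ processors.*

*If there are pseudorandom functions in $\mathrm{NC}^1$, then for no $c<\gamma$ is there a polynomial time learner with $O(n^c)$ rounds. This holds even for monotone targets, arbitrary hypotheses and $\epsilon=\delta=1/4$. In particular, polynomially many processors cannot then learn the class in time $O(n^c)$.*

**Proof:** There are $n^{O(n)}$ read-once functions. So, with probability at least $1-\delta/2$, every one of them that is consistent with a sample of size $O((n\log n+\log(1/\delta))/\epsilon)$ has error at most $\epsilon$ (Blumer et al., 1987). Draw such a sample and apply Theorem 1 with failure probability $\delta/2$.

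For the lower bound, a pseudorandom function in $\mathrm{NC}^1$ has a polynomial size formula for every key. Given an oracle, run the learner of Theorem 2 under the uniform distribution and estimate the error of its hypothesis on fresh random points. For the pseudorandom function, the error is at most $1/4$ with probability at least $2/3$. For a random function, it is close to $1/2$ with probability $1-o(1)$. This distinguishes the two in polynomial time. □

Such functions exist if factoring Blum integers or the decisional Diffie–Hellman problem is hard (Naor & Reingold, 2004). Some assumption is needed for the bound on rounds: if $\mathrm P=\mathrm{NP}$, a consistent read-once formula can be found in polynomial time without queries.

### 6.2. Constant depth

**Result 2.** *For every fixed $d$, read-once formulas of depth at most $d$ are properly PAC learnable with $O(\log^{d+2}(n/\epsilon\delta))$ rounds of membership queries, in parallel time $\mathrm{polylog}(n/\epsilon\delta)$ on polynomially many processors.*

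**Proof:** Use the bound for depth $d$ from Theorem 1 in the proof of Result 1. The hypothesis is a restriction of the target, so its depth is at most $d$. □

### 6.3. Finding a minterm

**Result 3.** *A minterm of a nonconstant monotone read-once formula over $n$ variables can be found, with probability at least $2/3$, in $O(n^\gamma\log n)$ rounds of polynomially many membership queries. Every randomized algorithm for this task with $p$ queries per round needs*
$$\Omega\big((n/\log^3(np))^\gamma\big)$$
*rounds, regardless of its computational power.*

**Proof:** Apply Theorem 1 with $S=\{(1,\dots,1)\}$. It returns a formula for a satisfiable restriction $f_Z$. Any minterm of $f_Z$ is a minterm of $f$.

For the lower bound, put $\lambda=\lceil\log(60pn^3)\rceil$. We may assume that $n/\log^3(np)$ exceeds a large constant. By (3) there is an $R=\Omega((n/\log^3(np))^\gamma)$ for which a block has $m\le n$ variables. Let the target be the formula $\mathrm{Hi}$ of one randomly placed block.

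Run an algorithm with $R-1$ rounds, answering round $r$ according to $\mathrm{Hi}^r$. Regard its output $z$ as a query of round $R$. The queries of round $r$ depend only on the algorithm's coins and the levels below $r$. By Lemma 6, every query of every round $r$ is $r$-ordered, except with probability
$$Rp\cdot3R(m+1)2^{-\lambda}\le1/10 .$$
When this holds, all answers are correct and $z$ is $R$-ordered. If $\mathrm{Hi}(z)=1$, then all readers output 1. So $z$ has a 1 at a variable that does not occur in the target, and $z$ is not minimal. The algorithm therefore succeeds with probability at most $1/10$. □

## 7. Conclusion and open problems

Passing from exact to PAC learning reduces the number of rounds for read-once formulas from nearly linear to $\tilde O(n^{\gamma})$. If $\mathrm{NC}^1$ contains pseudorandom functions, the exponent cannot be lowered. The obstacle is the sharp thresholds that these formulas can have. At constant depth, thresholds have at least inverse polylogarithmic width, and the same algorithm runs in polylogarithmic time.

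We have not tried to minimize the number of processors. It would be useful to know whether $\tilde O(n^\gamma)$ rounds are compatible with a nearly linear number of queries. The precise dependence on the depth, between Results 1 and 2, is also open.

Finally, **Sieve** uses the structure of the target only through the stability of its sensitivity predicates, which suggests studying other bases. A threshold gate detects a change of $\omega$ in density with about $\omega^{-2}$ inputs. We conjecture that the exponent for read-once threshold formulas is $1/3$.

## References

Angluin, D., Hellerstein, L., & Karpinski, M. (1993). Learning read-once formulas with queries. *Journal of the ACM*, 40(1):185–210.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M.K. (1987). Occam's razor. *Information Processing Letters*, 24:377–380.

Boppana, R.B. (1989). Amplification of probabilistic Boolean formulas. *Advances in Computing Research*, 5:27–45.

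Boppana, R.B. (2023). A useful inequality for the binary entropy function. arXiv:2301.09664.

Bshouty, N.H. (1997). Exact learning of formulas in parallel. *Machine Learning*, 26:25–41.

Bshouty, N.H., & Cleve, R. (1998). Interpolating arithmetic read-once formulas in parallel. *SIAM Journal on Computing*, 27(2):401–413.

Bshouty, N.H., Hancock, T.R., Hellerstein, L., & Karpinski, M. (1994). An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity*, 4:37–61.

Dubiner, M., & Zwick, U. (1997). Amplification by read-once formulas. *SIAM Journal on Computing*, 26(1):15–38.

Fischlin, M. (2001). Cryptographic limitations on parallelizing membership and equivalence queries with applications to random-self-reductions. *Theoretical Computer Science*, 268(2):199–219.

Goldman, S.A., Kearns, M.J., & Schapire, R.E. (1993). Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing*, 22(4):705–726.

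Håstad, J., Razborov, A., & Yao, A. (1995). On the shrinkage exponent for read-once formulae. *Theoretical Computer Science*, 141:269–282.

Karp, R.M., Upfal, E., & Wigderson, A. (1988). The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2):225–253.

Kearns, M., Li, M., Pitt, L., & Valiant, L.G. (1987). On the learnability of Boolean formulae. In *Proceedings of the 19th ACM Symposium on Theory of Computing* (pp. 285–295).

Kearns, M., & Valiant, L.G. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95.

Khanna, S., Putterman, A., & Song, J. (2025). On the parallel complexity of finding a matroid basis. In *Proceedings of the 66th Symposium on Foundations of Computer Science*.

Moore, E.F., & Shannon, C.E. (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262:191–208, 281–297.

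Naor, M., & Reingold, O. (2004). Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2):231–262.

Valiant, L.G. (1984a). A theory of the learnable. *Communications of the ACM*, 27:1134–1142.

Valiant, L.G. (1984b). Short monotone formulae for the majority function. *Journal of Algorithms*, 5:363–366.

Vitter, J.S., & Lin, J. (1992). Learning in parallel. *Information and Computation*, 96:179–202.
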